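\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\Risk}{\mathcal E_V}
\newcommand{\hRisk}{\hat{\mathcal E}_V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\title{Random Maxout Features beyond the Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many random maxout features are needed to learn with a Lipschitz loss from data of intrinsic dimension $k$ in $\R^d$. Mroueh, Rennie and Goel bounded the excess risk caused by using only $m$ features by a term of order $\sqrt{k\log d/m}$. We show that enlarging their bound on the output weights by any fixed factor greater than one reduces this term to
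\[
m^{-\frac12-\frac1k}\,\min\{1,d/m\}^{\frac1{2k}}
\]
for $k>4$. The bound $m^{-1/2-1/k}$ holds for all $k>2$. The features remain independent and Gaussian, the data distribution is arbitrary, and no logarithm of $m$ or $d$ is lost. For integer $k\ge5$ and pools of size at least two, we prove that the rate is optimal jointly in $m$ and $d$, among all feature maps chosen without seeing the data.
\end{abstract}

\section{Introduction}
Random features replace a kernel machine by a linear model in $m$ randomly drawn non-linear functions. The cost of training and of prediction grows with $m$, so one wants the smallest $m$ that preserves the accuracy of the kernel machine. For a Lipschitz loss and $N$ training examples, the analysis of Rahimi and Recht \cite{RR} gives an excess risk of order $N^{-1/2}+m^{-1/2}$. It therefore asks for as many features as examples.

\medskip\noindent\textbf{Learning with Maxout Units.} A maxout unit \cite{Maxout} returns the largest of $q$ linear forms. Mroueh, Rennie and Goel \cite{MRG} proposed such units, with Gaussian weights, as random features. Their learning theorem \cite[Theorem 2]{MRG} concerns data on a set $\M\subset\Sph^{d-1}$ of Assouad dimension $k$. It compares empirical risk minimization over $m$ units, with output weights bounded by $C/m$, to the best infinite mixture of units with density bounded by $C$. For an $L$-Lipschitz loss and a fixed confidence level, their bound on the excess risk is
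\begin{equation}\label{eq:old}
O\left(\frac{1+LC\sqrt{\log(q+1)}}{\sqrt N}+LC\sqrt{\frac{k\log d+\log(q+1)}{m}}\right).
\end{equation}
The intrinsic dimension appears here only in the constant. Exponents better than $1/2$ are known when the sampling law is matched to the data distribution through leverage scores, or when the exponent involves the ambient dimension (see Section \ref{sec:related}).

\medskip\noindent\textbf{Contributions.} We show that the intrinsic dimension governs the exponent of $m$, with no change in how the features are drawn. It is enough to allow weights up to $(1+\eta)C/m$ for a fixed $\eta>0$. For $k>4$, the number of features needed for an excess risk of order $N^{-1/2}$ then falls from $O(Nk\log d)$ to a constant multiple of
\begin{equation}\label{eq:count}
\min\left\{N^{\frac{k}{k+2}},\ d^{\frac1{k+3}}N^{\frac{k}{k+3}}\right\}.
\end{equation}
We prove a matching lower bound, and show that some slack $\eta$ is necessary. The main tool is a sampling theorem for general random features that makes no assumption on leverage scores.

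Section \ref{sec:features} measures how close a maxout unit is to a space of small dimension. Section \ref{sec:learning} contains the learning bound and the lower bound, and Section \ref{sec:related} compares them with earlier work. All proofs are in the appendices.

\section{Random Maxout Features}\label{sec:features}
Throughout, $d\ge2$ and $|\cdot|$ is the Euclidean norm. For a real random variable, $\|X\|_p=(\E|X|^p)^{1/p}$. The letter $c$ denotes positive constants that may change from line to line.

\begin{definition}[Maxout Units \cite{MRG}]
Let $W=(w_1,\dots,w_q)$ consist of independent $\mathcal N(0,I_d)$ vectors, and put
\[
\phi(x,W)=\max_{1\le j\le q}\ip{w_j}{x}.
\]
The random maxout features are the functions $\phi(\cdot,W^\ell)$, where $W^1,\dots,W^m$ are independent copies of $W$. We write $\sigma(q)=\|\phi(x,W)\|_2$ for $|x|=1$. This number is of order $\sqrt{\log(q+1)}$.
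\end{definition}

\begin{definition}[Intrinsic Dimension \cite{Assouad}]
Let $A,k\ge1$. A set is $r$-separated if its points are at mutual distance at least $r$. A Borel set $\M\subset\Sph^{d-1}$ is $(A,k)$-homogeneous if, for all $0<r\le R$, every $r$-separated subset of $\M$ contained in a ball of radius $R$ has at most $(AR/r)^k$ points.
\end{definition}

The assumption in \cite{MRG} is that the part of $\M$ in any ball can be covered by $2^{d_\M}$ balls of half the radius. Halving until the radius is below $r/2$ shows that such a set is $(4,d_\M)$-homogeneous. An $(A,k)$-homogeneous set is also $(A,k')$-homogeneous for every $k'\ge k$.

\begin{theorem}[Widths of a Maxout Unit]\label{thm:width}
Let $\rho$ be any probability measure on an $(A,k)$-homogeneous set $\M$, and let $n\ge0$ be an integer. Distances below are taken in $L^2(\rho)$.
\begin{enumerate}
\item[(i)] There is a subspace $E$ of dimension at most $n$ such that, for every $p\ge1$,
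\[
\big\|\dist(\phi(\cdot,W),E)\big\|_{2p}\le c_p\,(A+\sigma(q))\,(1+n)^{-\frac1k}.
\]
\item[(ii)] If $k>4$, there is a subspace $E$ of dimension at most $n$ such that
\[
\big\|\dist(\phi(\cdot,W),E)\big\|_{8}\le c_{A,k}\,q\,d^{\frac1{2k}}\,(1+n)^{-\frac3{2k}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:width}.\end{proof}

\subsection{Discussion of the Two Regimes}
Part (i) uses functions that are constant on $n$ cells of radius $r\approx n^{-1/k}$. Part (ii) exploits the local linearity of the unit. A gradient costs $d$ parameters, so we can afford one only on $n/d$ larger cells, of radius $R\approx(d/n)^{1/k}$. Over a distance $R$ the maximizing index changes with probability of order $R$. Keeping one value per small cell and one gradient per large cell should therefore leave a mean squared error of order $r^2R$, which is the bound in (ii). It improves on (i) once $n$ exceeds $d$. The work in the proof is to control a higher moment of the error for an arbitrary measure $\rho$.

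\begin{remark}
We do not use the closed form of the expected kernel stated in \cite[Theorem 1]{MRG}. That formula vanishes at orthogonal unit vectors $x,z$. But $\phi(x,W)$ and $\phi(z,W)$ are then independent, and for $q\ge2$ they have positive mean, so the formula cannot hold as stated.
\end{remark}

\section{Learning with Random Maxout Features}\label{sec:learning}
Let $(x_i,y_i)_{i\le N}$ be independent samples from a distribution on $\M\times\{-1,1\}$ with input marginal $\rho$, drawn independently of the features. For an $L$-Lipschitz loss $V:\R\to[0,1]$, write
\[
\Risk(f)=\E\,V(yf(x)),\qquad \hRisk(f)=\frac1N\sum_{i=1}^NV(y_if(x_i)).
\]
We use the function classes of \cite{RR,MRG}:
\[
\F_C=\Big\{\E\big[a(W)\phi(\cdot,W)\big]:\ \sup|a|\le C\Big\},\qquad
\hat\F_C=\Big\{\frac1m\sum_{\ell=1}^m\beta_\ell\,\phi(\cdot,W^\ell):\ \max_\ell|\beta_\ell|\le C\Big\}.
\]

\begin{theorem}[Learning beyond the Monte Carlo Rate]\label{thm:main}
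Let $\M$ be $(A,k)$-homogeneous with $k>2$. Let $\eta\in[0,1]$ and $\delta\in(0,1)$, and let $\hat f_N$ minimize $\hRisk$ over $\hat\F_{(1+\eta)C}$. With probability at least $1-3\delta$,
\[
\Risk(\hat f_N)-\inf_{f\in\F_C}\Risk(f)\le
\frac{4LC}{\sqrt N}\left(\sigma(q)+\sqrt{\frac{2\log(1/\delta)}m}\right)+\sqrt{\frac{2\log(1/\delta)}N}+LC\,\eps_m\log\frac e\delta,
\]
where
\begin{equation}\label{eq:rate1}
\eps_m=c_k\,(A+\sigma(q))\,m^{-\frac12}(1+\eta^2m)^{-\frac1k}.
\end{equation}
The constant $c_k$ is bounded by an absolute constant for $k\ge3$. If $k>4$, the same holds with
\begin{equation}\label{eq:rate2}
\eps_m=c_{A,k}\,q\,d^{\frac1{2k}}\,m^{-\frac12}(1+\eta^2m)^{-\frac3{2k}}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:learning}. For $\eta=0$ the estimator is that of \cite{MRG}, and \eqref{eq:rate1} gives \eqref{eq:old} without the term $k\log d$. For fixed $\eta>0$, $A$, $q$ and $k>4$, the smaller of \eqref{eq:rate1} and \eqref{eq:rate2} is of order
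\[
r_k(m,d)=m^{-\frac12-\frac1k}\min\{1,d/m\}^{\frac1{2k}}.
\]
Solving $r_k(m,d)=N^{-1/2}$ gives \eqref{eq:count}. For instance, when $k=5$, order $N^{5/7}$ features suffice in every ambient dimension, and order $N^{5/8}$ suffice when $d$ is fixed.

The passage from Theorem \ref{thm:width} to Theorem \ref{thm:main} does not use the form of the features. It rests on the following result, in which $W$ may have any distribution.

\begin{theorem}[Sampling with Bounded Weights]\label{thm:sampling}
Let $v=v(W)$ be a random element of a separable Hilbert space. Let $p>1$ and $0<2s<1-1/p$. Suppose that for each integer $n\ge0$ there is a subspace $E$ of dimension at most $n$ with
\begin{equation}\label{eq:hyp}
\|\dist(v,E)\|_{2p}\le B(1+n)^{-s}.
\end{equation}
Let $\eta\in[0,1]$. With probability at least $1-\delta$, for every measurable $a$ with $|a|\le1$ there are weights $|\beta_\ell|\le1+\eta$ such that
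\[
\Big\|\E[a(W)v(W)]-\frac1m\sum_{\ell=1}^m\beta_\ell\,v(W^\ell)\Big\|\le c_{p,s}\,B\,m^{-\frac12}(1+\eta^2m)^{-s}\log\frac e\delta .
\]
For $p=4$ and $s\le1/3$ the constant can be taken absolute.
\end{theorem}

So the Monte Carlo rate and the decay of the widths multiply, and one draw of the features serves all targets. Our last theorem shows that no other choice of $m$ features has a better worst-case rate.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $k\ge3$ and $q\ge2$ be integers. There are $A=A(k)$ and $c=c(k,q)>0$ with the following property. Let $d\ge k+2$, $m\ge1$ and $L,C>0$, and let $U$ be any random linear space of functions on $\Sph^{d-1}$ of dimension at most $m$. Then there are an $(A,k)$-homogeneous set $\M$, a distribution on $\M\times\{-1,1\}$ and an $L$-Lipschitz loss $V:\R\to[0,1]$, all deterministic, such that $\inf_{\F_C}\Risk=0$ and, with probability at least $1-e^{-m}$,
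\[
\inf_{f\in U}\Risk(f)\ge c\min\{1,\ LC\,r_k(m,d)\}.
\]
\end{theorem}
The proof is in Appendix \ref{app:lower}. The loss is a ramp loss whose margin is of order $Cr_k(m,d)$.

\begin{remark}[The Slack Is Necessary]
By \eqref{eq:rate1}, the approximation term is $o(m^{-1/2})$ whenever $\eta\sqrt m\to\infty$. This fails if $\eta\sqrt m$ stays bounded. Take $\M=\{x_0\}$, $y=1$, $\gamma=C\,\E|\phi(x_0,W)|$ and $V(t)=\min\{1,L(\gamma-t)_+\}$. The density $a=C\sign\phi(x_0,W)$ has risk zero. Every $f\in\hat\F_{(1+\eta)C}$ satisfies $f(x_0)\le(1+\eta)\frac Cm\sum_\ell|\phi(x_0,W^\ell)|$. By the central limit theorem, this is below $\gamma-C/\sqrt m$ with probability bounded away from zero as $m\to\infty$.
\end{remark}

\begin{remark}[What Remains Open]
Theorems \ref{thm:main} and \ref{thm:lower} match in $(m,d)$ for all integers $k\ge5$, and for $k=3,4$ when $d\ge m$. In smaller dimensions one may apply Theorem \ref{thm:main} with any larger admissible $k$, but we do not claim that the result is optimal. Nor do we claim optimality in $q$, in $\delta$, or in $\eta$ when $\eta\to0$.
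\end{remark}

\section{Related Work}\label{sec:related}
\textbf{Number of Random Features.} For Lipschitz losses and plain sampling, the general bounds of \cite{RR,LTOS} need at least order $N$ features to reach excess risk $N^{-1/2}$. Li \cite{Li} needs fewer under an additional source condition on the target. Dimension-free approximation bounds for classes with $L^p$ densities are given in \cite{CLW}. For the squared loss, order $\sqrt N\log N$ features give excess risk $N^{-1/2}$ \cite{RuRo}; see \cite{Wang} for recent extensions. That excess risk is a squared $L^2$ distance, so this count still corresponds to an $L^2$ error of about $m^{-1/2}$.

\medskip\noindent\textbf{Rates beyond Monte Carlo.} The closest result is that of Bach \cite{Bach}. It gives spectral rates, up to logarithms, when the leverage scores are uniformly comparable to their mean. In general this is arranged by changing the sampling law in a way that depends on $\rho$. It covers the whole unit ball of the kernel space, which is larger than $\F_1$, with an $\ell_2$ bound on the weights. For ReLU features, the exponent $\frac12+\frac3{2k}$ is known with $k$ the dimension of the whole sphere \cite{HLLZ} or of a full-dimensional domain \cite{LMX}, with a logarithmic loss for random weights. The same exponent occurs in the approximation of zonoids \cite{BLM}, and gains over Monte Carlo with adaptively chosen units go back to \cite{Makovoz}. Theorem \ref{thm:main} differs from these results in treating every measure on every homogeneous set with one fixed sampling law. It also identifies the dependence on $d$, including the change of exponent at $m\approx d$.

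\medskip\noindent\textbf{Reweighting Independent Samples.} Hayakawa \cite{Hayakawa} approximates the mean of a bounded $n$-dimensional vector to accuracy $O(n/m)$ by a convex combination of $m$ samples. With widths $n^{-s}$ this gives the rate $m^{-s/(1+s)}$, which does not beat Monte Carlo in our range $s<1/2$. In dual form, Theorem \ref{thm:sampling} is a one-sided discretization of an $L^1$ norm with an additive error. Two-sided discretizations use a change of density \cite{Talagrand,CP}; see \cite{NSU} for an application to positive quadrature.

\medskip\noindent\textbf{Techniques.} Lemma \ref{lem:stein} combines Stein's identity \cite{Stein} with a bounded penalty that has curvature at many scales. Correcting each coefficient according to its correlation with the residual is also the idea of the self-balancing walk \cite{ALS}. The localization that follows is in the manner of \cite{BBM}. Appendix \ref{app:width} uses an adaptive partition in the style of \cite{BS} and an energy estimate of the kind used for projection theorems \cite{Kaufman}. Appendix \ref{app:lower} uses the complex Riesz product of \cite{SZ} and Gluskin's use \cite{Gluskin} of \v Sid\'ak's inequality. The bound on the statistical error follows \cite{RR,MRG}. Symmetrization, contraction, Gaussian concentration, and the inequalities of Dudley and McDiarmid can be found in \cite{BoLuMa}.

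\appendix
\section{Proof of Theorem \ref{thm:width}}\label{app:width}
Let $j(x)$ be the smallest index attaining the maximum in $\phi(x,W)$. Ties between nearest points are broken by a fixed ordering.

\begin{proof}[Proof of part (i)]
For $n=0$, Jensen's inequality and Gaussian concentration give the bound $c_p\sigma(q)$.

Let $x_t$ be a great circle with unit speed. The function $t\mapsto\phi(x_t,W)$ is Lipschitz, with derivative $\ip{w_{j(x_t)}}{\dot x_t}$ almost everywhere. Since $\dot x_t\perp x_t$, the index $j(x_t)$ is independent of $(\ip{w_j}{\dot x_t})_{j\le q}$. For each $t$, the variable $\ip{w_{j(x_t)}}{\dot x_t}$ is therefore standard Gaussian. Minkowski's inequality gives
\[
\|\phi(x,W)-\phi(x',W)\|_{2p}\le c_p|x-x'|\qquad(x,x'\in\Sph^{d-1}).
\]
For $n\ge1$ put $r=An^{-1/k}$. If $r\le1$, take a maximal $r$-separated subset of $\M$, and otherwise take one point of $\M$. This set has at most $n$ points, and its nearest point $x'$ to any $x\in\M$ satisfies $|x-x'|\le2r$. Let $E$ be the space of functions of $x'$. It contains $x\mapsto\phi(x',W)$, so Jensen's inequality gives $\E\dist(\phi(\cdot,W),E)^{2p}\le(2c_pr)^{2p}$.
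\end{proof}

In the rest of this appendix, $k>4$ and constants depend only on $A$ and $k$.

\begin{lemma}[Points near a Subspace]\label{lem:count}
Let $R\le1$, and let $Z\subset\M$ be $R$-separated with at most $M$ points. For every subspace $F\subset\R^d$ with $1\le\dim F\le3$,
\[
\sum_{z\in Z}\min\Big\{1,\frac R{\dist(z,F)}\Big\}\le c\,MR\,(MR^k)^{-\frac1{k-2}}.
\]
\end{lemma}
\begin{proof}
Let $R\le t\le1$. A unit vector within $t$ of $F$ is within $2t$ of the unit sphere of $F$, and that sphere is covered by $ct^{-2}$ balls of radius $t$. So at most $ct^{k-2}R^{-k}$ points of $Z$ are within $t$ of $F$. This also holds for $t>1$, since $|Z|\le(A/R)^k$. The sum equals
\[
R\int_R^\infty\#\{z\in Z:\dist(z,F)\le t\}\,\frac{dt}{t^2}\le R\int_0^\infty\min\{M,ct^{k-2}R^{-k}\}\,\frac{dt}{t^2}.
\]
Splitting the last integral at $t=(MR^k)^{1/(k-2)}$ proves the claim.
\end{proof}

\begin{proof}[Proof of part (ii)]
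\textbf{The subspace.} Fix $h\in(0,1]$. For $i\ge0$ put $R_i=h2^{-i}$ and $r_i=R_id^{-1/k}$. At level $i$, partition $\M$ into the Voronoi cells of a maximal $R_i$-separated subset. Call such a cell heavy if its mass exceeds $2^ih^k$. For large $i$ no cell is heavy.

Let $\M_i$ be the set of $x$ for which $i$ is the first level at which the cell of $x$ is not heavy. Let $z(x)$ be the center of that cell, and let $Z_i=z(\M_i)$. Then
\[
|Z_i|\le M_i:=2(3A)^k\,2^{-i}h^{-k}.
\]
For $i=0$ this is homogeneity. For $i\ge1$, each point of $Z_i$ is within $3R_i$ of the center of a heavy cell of level $i-1$, and there are at most $2^{1-i}h^{-k}$ such cells.

The pieces $Q_{i,z}=\{x\in\M_i:z(x)=z\}$ partition $\M$. The piece $Q_{i,z}$ has mass at most $2^ih^k$ and lies within $R_i$ of $z$. Choose a maximal $r_i$-separated subset of it, which has at most $A^kd$ points. For $x\in Q_{i,z}$, let $x'$ be the nearest of these points. Let $E$ consist of the functions that on each piece have the form $b(x')+\ip{w}{x-x'}$, with an arbitrary function $b$ and a vector $w$ depending on the piece. Then
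\[
\dim E\le(A^k+1)\,d\sum_iM_i\le c_0\,d\,h^{-k}.
\]

\textbf{The pointwise error.} Approximate the unit by $\phi(x',W)+\ip{w_{j(z(x))}}{x-x'}$, which lies in $E$, and call the error $e(x)$. By the definition of the maximum,
\[
\ip{w_{j(x')}}{x-x'}\le\phi(x,W)-\phi(x',W)\le\ip{w_{j(x)}}{x-x'}.
\]
Hence $|e(x)|\le|\ip u{x-x'}|$, where $u=w_{j(y)}-w_{j(z(x))}$ for some $y\in\{x,x'\}$. Moreover $\ip u{z(x)}\le0\le\ip uy$. It follows that $e(x)^2\le\sum_{j<j'}\Theta_x(w_j-w_{j'})$, where
\[
\Theta_x(u)=\ip u{x-x'}^2\ \mathbf 1\Big\{|\ip u{z(x)}|\le\max_{y\in\{x,x'\}}|\ip u{y-z(x)}|\Big\}.
\]
With $u\sim\mathcal N(0,I_d)$ from now on, we obtain
\begin{equation}\label{eq:levels}
\big\|\dist(\phi(\cdot,W),E)^2\big\|_4\le q^2\sum_i\|Y_i\|_4,\qquad Y_i=\int_{\M_i}\Theta_x(u)\,d\rho(x).
\end{equation}

\textbf{The fourth moment.} Fix $x_1,\dots,x_4\in\M_i$ and write $z_l=z(x_l)$. Let $\bar u$ be the projection of $u$ on the span of the twelve vectors $x_l,x_l',z_l$, and let $\omega=\bar u/|\bar u|$. Then
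\[
\Theta_{x_l}(u)\le|\bar u|^2r_i^2\,\mathbf 1\{|\ip\omega{z_l}|\le R_i\}.
\]
The variables $|\bar u|$ and $\omega$ are independent. Since the span has dimension at most $12$, we have $\E|\bar u|^8\le c$ and $\PP(|\bar u|\le5)\ge1/2$. Therefore
\[
\E\prod_{l=1}^4\Theta_{x_l}(u)\le c\,r_i^8\,\PP\big(|\ip u{z_l}|\le5R_i\text{ for all }l\big)
\le c\,r_i^8\prod_{l=1}^4\min\Big\{1,\frac{R_i}{\dist(z_l,\spn(z_1,\dots,z_{l-1}))}\Big\}.
\]
The last step holds because, given the preceding inner products, $\ip u{z_l}$ is Gaussian with standard deviation equal to the displayed distance. The factor with $l=1$ equals $R_i$.

Integrate over $x_1,\dots,x_4$, using the bound $2^ih^k$ on the mass of each piece. Sum over $z_4$, $z_3$ and $z_2$ in turn with Lemma \ref{lem:count}, and then over $z_1$. This gives
\[
\|Y_i\|_4\le c\,r_i^2\,2^ih^k\,M_iR_i\,(M_iR_i^k)^{-\frac3{4(k-2)}}
\le c\,d^{-2/k}h^3\,2^{-3i+\frac{3(k+1)}{4(k-2)}i}\le c\,d^{-2/k}h^3\,2^{-9i/8}.
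\]
So \eqref{eq:levels} is at most $cq^2d^{-2/k}h^3$. If $n\ge c_0d$, take $h=(c_0d/n)^{1/k}$, which gives $cq^2d^{1/k}n^{-3/k}$ as required. If $n<c_0d$, the claim follows from part (i), since $\sigma(q)\le\sqrt q$.
\end{proof}

\section{Learning with Random Maxout Features}\label{app:learning}
We first prove Theorem \ref{thm:sampling}. Write $v_\ell=v(W^\ell)$, and let $\xi_1,\dots,\xi_m$ be independent standard Gaussian variables, independent of the $v_\ell$. Constants depend only on $p$ and $s$. The case $n=0$ of \eqref{eq:hyp} says that $\E\|v\|^{2p}\le B^{2p}$. The key lemma shows that small changes to the coefficients cancel most of a Gaussian sum.

\begin{lemma}[Correcting a Gaussian Sum]\label{lem:stein}
Under \eqref{eq:hyp}, for every $\eta>0$,
\[
\E\min_{b\in[-\eta,\eta]^m}\Big\|\sum_{\ell=1}^m(\xi_\ell-b_\ell)v_\ell\Big\|^2\le c\,B^2m\,(\eta^2m)^{-2s}.
\]
\end{lemma}
\begin{proof}
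Put $\nu=\eta^2m$. If $\nu<1$, take $b=0$. Assume $\nu\ge1$, and set $J=\lfloor\log_2\nu\rfloor$ and $r=B^2\nu^{-2s}$. For $0\le i\le J+1$, let $E_i$ be given by \eqref{eq:hyp} for $n_i=\lfloor\nu2^{-i}\rfloor$. Then $E_{J+1}=\{0\}$, and
\[
X_{i\ell}:=\dist(v_\ell,E_i)^2\quad\text{satisfies}\quad\|X_{i\ell}\|_p\le r2^{2si}.
\]
Fix $\kappa$ with $2sp/(p-1)<\kappa<1$, and define
\[
t_i=r2^{\kappa(i+1)},\qquad\theta_i=\frac{3t_i}\eta,\qquad a_i=\frac1{(i+1)(i+2)},\qquad
\chi(u)=\eta\sum_{i=0}^Ja_i\tanh\frac u{\theta_i}.
\]
The function $\chi$ is smooth, odd and increasing, and $|\chi|\le\eta$. Since $\tanh'\ge1/3$ on $[-1,1]$, $\tanh1\ge2/3$ and $a_0=1/2$, we have for $0\le i\le J$
\begin{equation}\label{eq:chi}
\chi'(u)\ge\mu_i:=\frac{\eta^2a_i}{9t_i}\quad\text{if }|u|\le\theta_i,\qquad\quad u\chi(u)\ge t_i\quad\text{if }|u|>\theta_i.
\end{equation}

\textbf{Integration by parts.} Condition on the $v_\ell$ and work in their span. Let $\Gamma$ be a primitive of $\chi$, and let $S=S(\xi)$ minimize the strongly convex function
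\[
g\mapsto\tfrac12\|g\|^2+\sum_\ell\Gamma(\ip g{v_\ell})-\sum_\ell\xi_\ell\ip g{v_\ell}.
\]
With $u_\ell=\ip S{v_\ell}$, stationarity reads $S=\sum_\ell(\xi_\ell-\chi(u_\ell))v_\ell$. It therefore suffices to bound $\E\|S\|^2$. By the implicit function theorem,
\[
\frac{\partial S}{\partial\xi_\ell}=Q^{-1}v_\ell,\qquad Q=I+\sum_\ell\chi'(u_\ell)\,v_\ell\otimes v_\ell\succeq I.
\]
In particular $S$ is Lipschitz in $\xi$. Since $\|S\|^2=\sum_\ell(\xi_\ell-\chi(u_\ell))u_\ell$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E_\xi\|S\|^2=\E_\xi\sum_\ell\big(\ip{v_\ell}{Q^{-1}v_\ell}-u_\ell\chi(u_\ell)\big).
\end{equation}

\textbf{Splitting by scale.} We bound the sum in \eqref{eq:stein} for each fixed $\xi$. Let $I_0=\{\ell:|u_\ell|\le\theta_0\}$, let $I_i=\{\ell:\theta_{i-1}<|u_\ell|\le\theta_i\}$ for $1\le i\le J$, and let $I_{J+1}$ contain the other indices.

For $i\le J$, let $T_i=\sum_{\ell\in I_i}v_\ell\otimes v_\ell$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. By \eqref{eq:chi}, $Q\succeq I+\mu_iT_i$. Hence
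\[
\sum_{\ell\in I_i}\ip{v_\ell}{Q^{-1}v_\ell}\le\sum_j\frac{\lambda_j}{1+\mu_i\lambda_j}\le\frac{n_i}{\mu_i}+\sum_{j>n_i}\lambda_j\le\frac{n_i}{\mu_i}+\sum_{\ell\in I_i}X_{i\ell}.
\]
The last step uses that $\sum_{j>n_i}\lambda_j$ is the minimum of $\sum_{\ell\in I_i}\dist(v_\ell,E)^2$ over all $E$ of dimension at most $n_i$. For $\ell\in I_{J+1}$ we use $\ip{v_\ell}{Q^{-1}v_\ell}\le\|v_\ell\|^2=X_{J+1,\ell}$. Finally, $u_\ell\chi(u_\ell)$ is nonnegative on $I_0$ and at least $t_{i-1}$ on $I_i$ for $i\ge1$. So the sum in \eqref{eq:stein} is at most
\[
\sum_{i=0}^J\frac{n_i}{\mu_i}+\sum_{\ell=1}^mX_{0\ell}+\sum_{i=1}^{J+1}\sum_{\ell=1}^m(X_{i\ell}-t_{i-1})_+,
\]
which does not depend on $\xi$. Take expectations over the $v_\ell$ and use $(X-t)_+\le X^p/t^{p-1}$:
\[
\E\|S\|^2\le mr\Big(18\sum_{i\ge0}(i+1)(i+2)2^{-(1-\kappa)i}+1+\sum_{i\ge1}2^{-(\kappa(p-1)-2sp)i}\Big).
\]
Both series converge by the choice of $\kappa$. For $p=4$ and $s\le1/3$, the choice $\kappa=0.9$ gives an absolute constant.
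\end{proof}

We use Bousquet's inequality \cite{Bousquet}, \cite[Theorem 12.5]{BoLuMa}, in the following form. Let $Y$ be the supremum of the empirical means, over $m$ independent samples, of a countable class of centered functions. Suppose that these functions are bounded above by $B$ and have variance at most $\varsigma^2$. Then, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:bousquet}
Y\le\E Y+\sqrt{\frac{2t(\varsigma^2+2B\,\E Y)}m}+\frac{Bt}{3m}\le2\,\E Y+\sqrt{\frac{2t\varsigma^2}m}+\frac{4Bt}{3m}.
\end{equation}
All suprema below can be restricted to countable dense sets.

\begin{proof}[Proof of Theorem \ref{thm:sampling}]
Put $H(g)=\E|\ip gv|$ and $\hat H(g)=\frac1m\sum_\ell|\ip g{v_\ell}|$. The support function of the set of targets is $H$. That of the compact convex set of approximants is $(1+\eta)\hat H$. So the largest distance from a target to the approximants is
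\[
\Delta=\sup_{\|g\|\le1}\big(H(g)-(1+\eta)\hat H(g)\big).
\]
For a subset $\mathcal K$ of the unit ball containing $0$, let
\[
Y=\sup_{\mathcal K}(H-\hat H),\qquad\mathcal R=\E\sup_{g\in\mathcal K}\frac1m\sum_\ell\xi_\ell\ip g{v_\ell}\le\frac B{\sqrt m}.
\]
Symmetrization, contraction, and the comparison of Rademacher with Gaussian averages give
\begin{equation}\label{eq:sym}
\max\Big\{\E Y,\ \E\sup_{\mathcal K}(\hat H-H)\Big\}\le\sqrt{2\pi}\,\mathcal R\le3\mathcal R.
\end{equation}
Inequality \eqref{eq:bousquet} applies to $Y$, because $H(g)-|\ip gv|\le B$. Put $t=\log(e/\delta)$ and $\nu=\eta^2m$. If $\nu<1$, take $\mathcal K$ to be the unit ball and $\varsigma=B$. Then $\Delta\le Y\le cBt/\sqrt m$ with probability at least $1-\delta$, as claimed.

\textbf{Localization.} Assume $\nu\ge1$. Let $\eps_0=Bm^{-1/2}\nu^{-s}$ and $\eps=c_*t\eps_0$, with $c_*$ to be chosen, and take
\[
\mathcal K=\{g:\ \|g\|\le1,\ \eta H(g)\le\eps\}.
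\]
For $b\in[-\eta/48,\eta/48]^m$ and $\|g\|\le1$,
\[
\frac1m\sum_\ell\xi_\ell\ip g{v_\ell}\le\frac1m\Big\|\sum_\ell(\xi_\ell-b_\ell)v_\ell\Big\|+\frac\eta{48}\hat H(g).
\]
Lemma \ref{lem:stein}, applied with $\eta/48$, and \eqref{eq:sym} give $\mathcal R\le c\eps_0+\frac\eta{48}(\eps/\eta+3\mathcal R)$. Since $\eta\le1$, it follows that $\E Y\le3\mathcal R\le c\eps_0+\eps/15$.

\textbf{Concentration.} Let $\tau=B\nu^{1/(2p)}$. For $g\in\mathcal K$, splitting according to whether $\|v\|\le\tau$ gives
\[
\E\ip gv^2\le\tau\eps/\eta+B^{2p}\tau^{2-2p}\le m(\eps\eps_0+\eps_0^2).
\]
The second inequality uses $2s<1-1/p$ and $\nu\ge1$. Also $B/m\le\eps_0$. By \eqref{eq:bousquet}, with probability at least $1-\delta$,
\[
Y\le\tfrac2{15}\eps+\sqrt{2t\eps\eps_0}+ct\eps_0\le\eps/2,
\]
provided that $c_*$ is large enough.

On this event, let $\|g\|\le1$. If $g\in\mathcal K$, then $H(g)-(1+\eta)\hat H(g)\le\eps/2$. Otherwise some positive multiple $g'\in\mathcal K$ of $g$ has $\eta H(g')=\eps$, so that $\hat H(g')\ge(1-\eta/2)H(g')$. By homogeneity the same holds for $g$. Since $(1+\eta)(1-\eta/2)\ge1$, we get $H(g)-(1+\eta)\hat H(g)\le0$. Thus $\Delta\le\eps/2$.
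\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\hat f$ minimize $\Risk$ over $\hat\F=\hat\F_{(1+\eta)C}$.

\textbf{Bounding the approximation error.} Apply Theorem \ref{thm:sampling} to $v=\phi(\cdot,W)\in L^2(\rho)$. For \eqref{eq:rate1}, use Theorem \ref{thm:width}(i) with $s=1/k$ and any $p>k/(k-2)$, taking $p=4$ when $k\ge3$. For \eqref{eq:rate2}, use Theorem \ref{thm:width}(ii) with $s=3/(2k)$ and $p=4$; here $2s<3/4$ because $k>4$. In both cases, with probability at least $1-\delta$, every $f\in\F_C$ is within $C\eps_m\log(e/\delta)$ of $\hat\F$ in $L^2(\rho)$. The risk is $L$-Lipschitz on $L^2(\rho)$, so
\[
\Risk(\hat f)-\inf_{\F_C}\Risk\le LC\eps_m\log(e/\delta).
\]

\textbf{Bounding the statistical error.} Condition on the features. We have
\[
\Risk(\hat f_N)-\Risk(\hat f)\le\sup_{f\in\hat\F}(\Risk-\hRisk)(f)-(\Risk-\hRisk)(\hat f).
\]
The right side changes by at most $2/N$ when one example is changed. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{2\log(1/\delta)/N}$ with probability at most $\delta$. By symmetrization and contraction, with independent signs $\epsilon_i$, its mean is at most
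\[
2L\cdot\frac{2C}m\sum_\ell\E\Big|\frac1N\sum_i\epsilon_i\phi(x_i,W^\ell)\Big|\le\frac{4LC}{\sqrt N}\cdot\frac1m\sum_\ell\|\phi(\cdot,W^\ell)\|_{L^2(\rho)}.
\]
The last average has mean at most $\sigma(q)$ and is an $m^{-1/2}$-Lipschitz function of the Gaussian weights. It is therefore at most $\sigma(q)+\sqrt{2\log(1/\delta)/m}$ with probability at least $1-\delta$. A union bound over the three events finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We attach a small tree to each point of a grid on $\Sph^k$. We then show that $\F_C$ contains, at the required scale, more sign patterns than $U$ can approximate. Constants, including those in $\asymp$, depend only on $k$ unless we say otherwise. The parameters are an integer $T\ge1$ and a power of two $D=2^J$ with $k+2D\le d$. They are fixed at the end.

\medskip\noindent\textbf{The set.} Let $h=h_0/T$, where $h_0\le1/2$ is a small constant. Let $Z$ be a maximal $h$-separated subset of $\{z\in\Sph^k:z_1\ge1/2\}\subset\R^{k+1}$, so that $|Z|\asymp h^{-k}$.

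Assign $2D-1$ further coordinate vectors of $\R^d$ to the nodes of a complete binary tree of depth $J$. For a leaf $\lambda$, let $e_{\lambda,j}$ be the vector of its ancestor at depth $j$. Define $\tau_j>0$ by $\sum_{j'=j}^J\tau_{j'}^2=2^{-2j/k}$ for $0\le j\le J$, and write $\tau=\tau_J=D^{-1/k}$. Put
\[
o_\lambda=\sum_{j=0}^J\tau_je_{\lambda,j},\qquad x_{z,\lambda}=\sqrt{1-h^2}\,z+h\,o_\lambda,\qquad\M=\{x_{z,\lambda}\}\subset\Sph^{d-1}.
\]
If the paths to two leaves first differ at depth $j$, their vectors $o_\lambda$ are at distance $\sqrt2\,2^{-j/k}$. A set of leaves for which all these depths lie in $[j_0,j_1]$ has at most $2^{j_1-j_0+1}$ elements. So $\{o_\lambda\}$ is $(4,k)$-homogeneous.

Now take an $r$-separated subset of $\M$ in a ball of radius $R\ge r$. If $r\ge4h$, its grid points $z$ are $r/2$-separated, so it has at most $c(R/r)^k$ elements. If $r<4h$, the ball meets at most $c\max\{1,R/h\}^k$ trees, and each contributes at most $c(\min\{R,h\}/r)^k$ points. Thus $\M$ is $(A,k)$-homogeneous with $A=A(k)$.

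\medskip\noindent\textbf{Reduction to the absolute value.} Put $\bar w=(w_1+w_2)/\sqrt2$ and $u=(w_1-w_2)/\sqrt2$. Let $G$ be the event that $\ip{\bar w}x\ge\sqrt2\ip{w_j}x$ for all $x\in\M$ and all $j\ge3$. It is independent of $u$, and on it $\sqrt2\,\phi(x,W)=\ip{\bar w}x+|\ip ux|$ for $x\in\M$.

We claim that $\PP(G)\ge c(k,q)$. By Dudley's inequality and homogeneity, $\E\sup_{x\in\M}|\ip{w_j}x|\le c'$ for a constant $c'$. By Jensen's inequality, the same bound holds for $\bar w$ with its first coordinate set to zero. Each of these suprema is at most $2c'$ with probability at least $1/2$. They are independent of each other and of the first coordinate of $\bar w$. Points of $\M$ have first coordinate at least $1/4$. So $G$ holds if these bounds hold and the first coordinate of $\bar w$ exceeds $20c'$, which proves the claim.

If $|a(u)|\le1$ and $\E a(u)=0$, the density $C\mathbf 1_Ga(u)$ shows that
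\begin{equation}\label{eq:abs}
x\mapsto\frac{C\,\PP(G)}{\sqrt2}\,\E\big[a(u)\,|\ip ux|\big]\quad\text{agrees on $\M$ with an element of $\F_C$.}
\end{equation}

\medskip\noindent\textbf{A bounded density.} Let $u_0$ be the component of $u$ in $\R^{k+1}$, and let $\omega=u_0/|u_0|$ and $\epsilon_\lambda=\sign\ip u{e_{\lambda,J}}$. Given functions $b_\lambda:\Sph^k\to[-K,K]$, set
\[
a(u)=\frac12\operatorname{Im}\prod_\lambda\Big(1+\frac{\mathrm i\,\epsilon_\lambda b_\lambda(\omega)}{K\sqrt D}\Big).
\]
Then $|a|\le\frac12(1+1/D)^{D/2}\le1$ and $\E a=0$. For a fixed point $x_{z,\lambda}$ we can write
\[
\ip u{x_{z,\lambda}}=\sqrt{1-h^2}\,|u_0|\ip\omega z+h\sqrt{1-\tau^2}\,\zeta'+h\tau\epsilon_\lambda|\zeta|,
\]
where $\zeta,\zeta'$ are standard Gaussian, and $u_0,\zeta,\zeta'$ and all the signs are independent. The signs of the other leaves do not occur here, so their factors in the product average to one.

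To average over $\epsilon_\lambda$, use $\frac12(|t+t'|-|t-t'|)=t'\,\E\sign(t+t'\Upsilon)$ for $t'>0$, with $\Upsilon$ independent and uniform on $[-1,1]$. This gives
\begin{equation}\label{eq:riesz}
\E\big[a(u)|\ip u{x_{z,\lambda}}|\big]=\frac{h\tau}{2K\sqrt D}\,(\mathcal Tb_\lambda)(z),\qquad
(\mathcal Tb)(z)=\E\big[|\zeta|\,b(\omega)\sign(\ip\omega z+h\Xi)\big],
\end{equation}
where $\Xi=(\tau|\zeta|\Upsilon+\sqrt{1-\tau^2}\,\zeta')/(\sqrt{1-h^2}\,|u_0|)$. The pair $(\zeta,\Xi)$ is independent of $\omega$, and $\E|\zeta\Xi|\le c$ uniformly in $h\le1/2$ and $\tau$.

Let $P_j$ be the Gegenbauer polynomial of index $(k-1)/2$, normalized by $P_j(1)=1$. By the Funk--Hecke formula, $\mathcal T$ multiplies spherical harmonics of degree $j$ by $\E[|\zeta|\mu_j(h\Xi)]$, where
\[
\mu_j(t)=c_k\int_{-1}^1\sign(v+t)\,P_j(v)(1-v^2)^{\frac{k-2}2}\,dv.
\]
For $j=2i+1$, the differential equation of $P_j$ gives, with rising factorials,
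\[
|\mu_j(0)|=\frac{2c_k|P_j'(0)|}{j(j+k-1)}=\frac{2c_k}k\,\frac{(1/2)_i}{(k/2+1)_i}\asymp j^{-\frac{k+1}2}.
\]
We also have the classical bound $(1-v^2)^{(k-1)/4}|P_j(v)|\le cj^{-(k-1)/2}$ \cite[\S7.33]{Szego}. Since $k\ge3$, it shows that $\mu_j$ is $cj^{-(k-1)/2}$-Lipschitz. Fix $h_0$ small enough. Then for all odd $j\le T$ the multipliers have absolute value at least $\mu:=cT^{-(k+1)/2}$.

\medskip\noindent\textbf{A random target.} Let $Y_1,\dots,Y_{n_0}$ be the union of orthonormal bases, for the uniform probability on $\Sph^k$, of the harmonics of each odd degree $j\le T$. Then $n_0\asymp T^k$, and $\sum_iY_i^2=n_0$ by the addition formula. Put $n=Dn_0$, so that $|\M|\le cn$. For a standard Gaussian vector $g=(g_{\lambda i})\in\R^n$, define
\[
\Psi_\lambda=n_0^{-1/2}\sum_ig_{\lambda i}Y_i,\qquad\Psi(x_{z,\lambda})=\Psi_\lambda(z),\qquad b_\lambda=\mu\,\mathcal T^{-1}\Psi_\lambda.
\]
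Each $\Psi(x)$ is standard Gaussian, and each $b_\lambda(z)$ is centered Gaussian with variance at most one. Let $\Omega_K$ be the event that $\sup|b_\lambda|\le K$ for all $\lambda$. On $\Omega_K$, \eqref{eq:abs} and \eqref{eq:riesz} show that $\gamma\Psi$ agrees on $\M$ with an element of $\F_C$, where
\begin{equation}\label{eq:gamma}
\gamma=\frac{C\,\PP(G)\,h\tau\mu}{2\sqrt2\,K\sqrt D}.
\end{equation}
By Bernstein's inequality on great circles, $\sup|b_\lambda|$ is at most twice the maximum of $|b_\lambda|$ on a geodesic $1/(2T)$-net, which can be taken to have at most $cT^k$ points. \v Sid\'ak's inequality \cite{Sidak} states that $\PP(\max_i|X_i|\le t)\ge\prod_i\PP(|X_i|\le t)$ for any centered Gaussian vector $X$. Hence
\begin{equation}\label{eq:sidak}
\PP(\Omega_K)\ge\PP\big(|\mathcal N(0,1)|\le K/2\big)^{cn}.
\end{equation}

\medskip\noindent\textbf{Counting sign patterns.} Let $\rho_0$ be uniform on $\M$. We first check that
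\begin{equation}\label{eq:lip}
\|\Psi\|_{L^2(\rho_0)}^2\le c|g|^2/n.
\end{equation}
Extend $\Psi_\lambda$ to a harmonic polynomial of degree at most $T$ on $\R^{k+1}$. Its square is subharmonic. The open balls of radius $h/2$ about the points of $Z$ are disjoint and lie in a shell of width $h$ about the sphere. By the mean value inequality and orthogonality,
\[
\sum_{z\in Z}\Psi_\lambda(z)^2\le c\,h^{-k}(1+h)^{2T}\,n_0^{-1}\sum_ig_{\lambda i}^2.
\]
Since $hT\le1/2$, summing over $\lambda$ proves \eqref{eq:lip}.

For a fixed $\pi:\M\to\{-1,1\}$, let $F_\pi=\int\min\{1,(-\pi\Psi-1)_+\}\,d\rho_0$. Its mean is at least $\PP(\mathcal N(0,1)\ge2)>0.02$. By \eqref{eq:lip}, it is a $c/\sqrt n$-Lipschitz function of $g$. Gaussian concentration gives $\PP(F_\pi\le0.01)\le e^{-c_1n}$, with $c_1=c_1(k)$.

For $f\in U$, let $\pi_f$ equal $1$ where $f>0$ and $-1$ elsewhere. These patterns form a class of VC dimension at most $m$. By Sauer's lemma there are at most $(cn/m)^m$ of them on $\M$ when $n\ge m$. Choose $c_2\ge\max\{1,2/c_1\}$ so that this number is at most $e^{c_1n/4}$ whenever $n\ge c_2m$. By \eqref{eq:sidak}, choose $K=K(k)$ with $\PP(\Omega_K)\ge e^{-c_1n/4}$. With $g$ independent of $U$ and $n\ge c_2m$, a union bound gives
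\[
\PP\big(F_{\pi_f}\le0.01\text{ for some }f\in U\ \big|\ \Omega_K\big)\le e^{-c_1n/2}\le e^{-m}.
\]
By Fubini's theorem we can fix $g\in\Omega_K$ such that, with probability at least $1-e^{-m}$ over $U$, we have $F_{\pi_f}>0.01$ for every $f\in U$.

\medskip\noindent\textbf{The learning problem.} Let $x$ be uniform on the set $\{x\in\M:|\Psi(x)|\ge1\}$, which is then nonempty. Let $y=\sign\Psi(x)$ and $V(t)=\min\{1,L(\gamma-t)_+\}$. The function $\gamma\Psi$ has risk zero, so $\inf_{\F_C}\Risk=0$. Wherever the integrand of $F_{\pi_f}$ is positive, we have $|\Psi|>1$ and $yf\le0$. So $F_{\pi_f}>0.01$ implies
\[
\Risk(f)\ge0.01\min\{1,L\gamma\}.
\]

It remains to choose the parameters. Let $D$ be the largest power of two not exceeding $\min\{m,(d-k)/2\}$, and let $T$ be the smallest integer for which $n\ge c_2m$. Then $D\asymp\min\{m,d\}$ and $T^k\asymp m/D$. By \eqref{eq:gamma}, with constants now depending on $k$ and $q$,
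\[
\gamma\asymp C\,T^{-\frac{k+3}2}D^{-\frac12-\frac1k}\asymp C\,m^{-\frac12-\frac3{2k}}D^{\frac1{2k}}\asymp C\,r_k(m,d).
\]
This proves Theorem \ref{thm:lower}.\qed

\end{document}
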